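# Opacity Enforcing Supervisory Control under Intermittent Eavesdropping of Control Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study non-deterministic supervisors that must enforce opacity although the intruder can read some of their control decisions, at instants that the supervisor never learns. We consider current-state opacity of finite automata, where the control policy is public and the supervisor and the intruder observe the same plant events. The admissible tapping schedules form a prefix-closed regular language. We prove that the existence of a supervisor is decidable if and only if the schedules are *eventually nested*, that is, dominated by finitely many admissible schedules that form a chain after a finite initial period. In that case, every solvable instance has a most permissive supervisor, which is finite-state and can be computed. In every other case, the problem is $\Pi^0_1$-complete, finite-state synthesis is undecidable, and some plant can be made opaque only by non-computable supervisors. In particular, synthesis is undecidable against an intruder that reads a *single* decision at an instant of its choice. Among time-invariant regular tap models, the only decidable ones are those in which the intruder can read no decision or all of them.

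## I. Introduction

A controlled system may give away confidential information both through its outputs and through the commands that it receives. For discrete-event systems (DES), confidentiality is commonly expressed as *opacity*: an intruder that watches the system should never be certain that it is in a secret state [2], [3]. A plant that lacks this property can sometimes be given it by supervisory control. Synthesis algorithms for deterministic supervisors are available under several assumptions on what each party observes [4]–[6].

Xie, Yin and Li [1] showed that *non-deterministic* supervisors are strictly more powerful for this purpose. Such a supervisor publishes a set of decisions for each situation and draws one of them online. They solved the synthesis problem under the assumption that the intruder reads none of the drawn decisions. They also remarked that the problem falls back to the deterministic one if the intruder reads all of them [1, Remark 3]. Thus both extremes are decidable.

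The benefit of non-determinism therefore rests on the secrecy of the command channel, and it is natural to ask for supervisors that tolerate an occasional leak. *Can one still synthesize a supervisor when the intruder reads only some decisions, and the supervisor does not know which?*

In this paper, we answer this question for every prefix-closed regular set of tapping schedules, keeping the plant and observation model of [1]. The problem is decidable exactly when the schedules are eventually nested, and this condition can itself be tested. When it holds, we compute a most permissive supervisor whenever a solution exists. When it fails, we show that supervisors can be forced to encode the run of a counter machine. This happens already for an intruder that is allowed one tap, at any instant, during the entire execution.

The closest work on intercepted decisions is that of Cui, Ma, Giua and Yin [7]. There the supervisor is deterministic, its policy is unknown to the intruder, every decision is read, and synthesis is decidable. Intruders with a bounded number of queries or observations appear in [8] and [9], where a given system is analyzed and no supervisor is designed. An adversary that chooses which symbols to read is familiar from the wire-tap channel of type II [10] and the probing model [11]. We borrow from that literature the idea of hiding a bit in a parity.

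The contrast between nested and incomparable information is classical in distributed synthesis [13], [14] and in epistemic model checking [15], [16]. For opacity against several fixed observers, Badouel et al. [12] showed that a supremal control exists, that it need not be regular, and that it is regular under suitable conditions. Our positive result combines their union argument with nested state estimates in the spirit of [1], [15], [16]. One of our three encodings passes a configuration back and forth between two views, as is customary in that literature. The main new points are the encoding that needs only one tap, and a reduction that works for an arbitrary regular family of schedules by neutralizing all schedules but a designated one.

Section II fixes the notation. Section III formulates the problem and states the classification. Section IV analyzes regular sets of schedules. Sections V and VI prove the decidable and the undecidable half, and Section VII concludes.

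## II. Preliminaries

### A. System Model

Positions in words are numbered from $0$, and $w[i]$ is the letter of $w$ at position $i$. Binary words of equal length are ordered componentwise.

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and a set $X_S\subseteq X$ of secret states. The observable and the controllable events form arbitrary subsets $\Sigma_o$ and $\Sigma_c$ of $\Sigma$. A *decision* is a set of events that contains $\Sigma\setminus\Sigma_c$, and $\Gamma$ is the set of decisions. For $Y\subseteq X$, let
$$UR_\gamma(Y)=\{\delta(x,s):x\in Y,\ s\in(\gamma\setminus\Sigma_o)^*\},\qquad NX_\sigma(Y)=\{\delta(x,\sigma):x\in Y\}.$$

A *history* is a word $\rho=\gamma_0\sigma_1\gamma_1\cdots\sigma_n\gamma_n\in\Gamma(\Sigma_o\Gamma)^*$. Its *observation* is $\sigma_1\cdots\sigma_n$, its *length* is $|\rho|=n+1$, and $\gamma_i$ is its decision at *instant* $i$. Its state estimate is given by
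$$E(\gamma_0)=UR_{\gamma_0}(\{x_0\}),\qquad E(\rho\sigma\gamma)=UR_\gamma(NX_\sigma(E(\rho))).$$
An event $\sigma\in\Sigma_o$ is *feasible* after $\rho$ if $\sigma\in\gamma_n$ and $NX_\sigma(E(\rho))\neq\emptyset$.

### B. Non-deterministic Supervisors

Following [1], a *supervisor* is a map $S:(\Gamma\Sigma_o)^*\to2^\Gamma\setminus\{\emptyset\}$. Its *behavior* is the least set of histories that contains $S(\epsilon)$ and, together with $\rho$, contains $\rho\sigma\gamma$ for every feasible $\sigma$ and every $\gamma\in S(\rho\sigma)$. A set $H$ of histories is the behavior of some supervisor exactly when

- **B1.** $H\ne\emptyset$;
- **B2.** if $\rho\sigma\gamma\in H$, then $\rho\in H$ and $\sigma$ is feasible after $\rho$;
- **B3.** if $\rho\in H$ and $\sigma$ is feasible after $\rho$, then $\rho\sigma\gamma\in H$ for some $\gamma$.

A supervisor is *finite-state* if its behavior is a regular language.

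*Remark 1.* In [1], the decisions offered at one instant are taken to be pairwise incomparable. We do not require this. The supervisors built in Section VI satisfy the requirement anyway, so the undecidability results hold under either convention.

## III. Opacity against Intermittent Eavesdroppers

### A. Motivating Example

**Example 1.** Consider a plant that runs for $n$ rounds, each built on the choice gadget of [1, Example 1]. A round starts in a secret state, from which the controllable unobservable events $c_0$ and $c_1$ lead to non-secret states. After $c_b$, the event $c_{1-b}$ may occur, followed by an event $\bot$ that leads to a secret state. Otherwise the round ends with an event $t$. The last round ends with $o_0$ or $o_1$ instead of $t$, and both are always possible. The state after $o_\beta$ is secret if and only if the $n$ chosen bits sum to $\beta$ modulo $2$. The events $t,\bot,o_0,o_1$ are observable and uncontrollable.

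A deterministic supervisor must enable exactly one of $c_0,c_1$ in each round. The intruder then knows the sum, so one of $o_0,o_1$ reveals the secret. Now let the supervisor draw the bit in each round. For $n=1$, this enforces opacity in the sense of [1], but one tap defeats it. For general $n$, it withstands any intruder that misses at least one of the $n$ decisions, since the missed bit hides the sum.

Thus non-determinism remains useful on a leaky channel, provided that the leaks are taken into account in the design.

### B. Tap Models

A *schedule* is a binary word $\tau$, where $\tau[i]=1$ means that the decision at instant $i$ is *tapped*.

**Definition 1.** A *tap model* is a nonempty prefix-closed regular language $T\subseteq\{0,1\}^*$ in which every word has a one-letter extension. An *infinite schedule* of $T$ is an infinite word all of whose prefixes lie in $T$.

The extension property only says that time can go on, since the intruder may always abstain from tapping. The intruder knows $G$ and $S$, sees the observation, and reads decisions according to some schedule in $T$. The supervisor knows $T$ but receives no information about the schedule in use.

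For histories of length $|\tau|$, write $\rho\approx_\tau\rho'$ if they have the same observation and the same decision at every instant tapped by $\tau$. We say that $\rho'$ *covers* $\rho$ under $\tau$ if $\rho'\approx_\tau\rho$ and $E(\rho')\not\subseteq X_S$.

**Definition 2.** A behavior $H$ is *$T$-opaque* if, for all $\rho\in H$ and $\tau\in T$ with $|\tau|=|\rho|$, some history in $H$ covers $\rho$ under $\tau$. A supervisor is $T$-opaque if its behavior is.

For $T=0^*$, this is the notion of [1]. If $1^*\subseteq T$, every history must cover itself, so any deterministic selection from a solution is a solution. For every other $T$, Example 1 shows that non-determinism adds power.

*Remark 2.* Definition 2 also accounts for intruders that decide when to tap from what they have seen. If such an intruder realizes the schedule $\tau$ along $\rho$, then by induction it realizes the same schedule, and sees the same data, along every $\rho'\approx_\tau\rho$.

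**Proposition 1.** *If a $T$-opaque behavior exists, then there is a largest one. It is decidable whether a given regular language is a $T$-opaque behavior.*

*Proof.* Conditions B1–B3 and Definition 2 are preserved by nonempty unions. A finite automaton can compute estimates and feasibility, so B1–B3 are decidable for a regular $H$. Read instant by instant, the triples $(\rho,\tau,\rho')$ in which $\rho'\in H$ covers $\rho$ under $\tau$ form a regular language. After $\rho'$ is projected away, Definition 2 becomes an inclusion of regular languages. ∎

### C. Problem Formulation and Main Result

**Problem 1** (for a fixed tap model $T$). Given a plant, decide whether it has a $T$-opaque supervisor.

**Definition 3.** A tap model $T$ is *eventually nested* if there are infinite schedules $\theta_1,\dots,\theta_r$ of $T$ and an instant $m$ such that

1. every $\tau\in T$ is at most the prefix of length $|\tau|$ of some $\theta_j$; and
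2. $\theta_1[n]\le\dots\le\theta_r[n]$ for all $n\ge m$.

**Theorem 1.** *Problem 1 is decidable if and only if $T$ is eventually nested.*

The two directions are proved, in stronger forms, as Theorems 2 and 3.

Call $T$ *time-invariant* if, for every word $\tau$, we have $\tau\in T$ exactly when $0\tau\in T$ or $1\tau\in T$. This says that the tapping patterns available to the intruder do not depend on when the plant was started.

**Corollary 1.** *For a time-invariant tap model, Problem 1 is decidable if and only if $T=0^*$ or $1^*\subseteq T$.*

*Proof.* Both cases are eventually nested with $r=1$. Conversely, let $T\neq0^*$ be time-invariant and eventually nested. It is closed under prefixes and suffixes, so $1\in T$. By extending this word to the left, we see that every instant is tapped by some schedule. Hence $\theta_r[n]=1$ for all $n\ge m$, and closure under suffixes gives $1^*\subseteq T$. Now apply Theorem 1. ∎

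**Example 2.**

- Allow at most $B\ge1$ taps in total. Problem 1 is undecidable. It becomes decidable if the taps are confined to a fixed start-up period.
- Let the intruder tap the even instants. Problem 1 is decidable. It becomes undecidable if the intruder may tap either the even or the odd instants.
- Let the intruder read either the first decision or all the others. The two views are incomparable, but Problem 1 is decidable.

## IV. Structure of Tap Models

Let $M$ be the set of words that are maximal among the words of $T$ of their length, and let $M_n=M\cap\{0,1\}^n$. The language $M$ is effectively regular, by projection and complementation. The next result reduces all tap models that are not eventually nested to three patterns. Its proof starts from the standard analysis of regular languages with boundedly many words of each length [17].

**Proposition 2.** *It is decidable whether $T$ is eventually nested. If it is, ultimately periodic witnesses $\theta_1,\dots,\theta_r$ can be computed. If it is not, one of the following patterns occurs.*

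- ***Type I.*** *$uv^*gy^*z\subseteq M$, where $|v|=|g|=|y|=L$, $z\ne\epsilon$, and $(v[p],g[p],y[p])=(0,1,0)$ for some $p$.*
- ***Type II.*** *The same, with $(v[p],g[p],y[p])=(1,0,1)$.*
- ***Type III.*** *$u_0v_0^*z_0\cup u_1v_1^*z_1\subseteq M$, where $|u_0|=|u_1|$, $|v_0|=|v_1|=L$, $|z_0|=|z_1|>0$, and $v_0,v_1$ are incomparable.*

*Proof.* Take a deterministic automaton for $M$ whose $c$ states are all reachable and co-reachable. A *fork* consists of a nonempty loop $v$ at some state and a nonempty path $g$ from that state to a state with a nonempty loop $y$, such that $g[0]\ne v[0]$.

*Case 1: there is a fork.* Then $uv^*gy^*z\subseteq M$ for some $u,z$. Replace $v$ and $y$ by powers of a common length $L\ge|g|$. Write $y=y'y''$ with $|y''|=|g|$, and replace $(g,y,z)$ by $(gy',y''y',y''z)$. Now $|v|=|g|=|y|=L$ and $z\neq\epsilon$.

The $N$ words $uv^kgy^{N-1-k}z$ with $0\le k<N$ are distinct, so $|M_n|$ is unbounded. In an eventually nested model, every maximal word is a prefix of one of the witnesses. Hence $T$ is not eventually nested.

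If no offset $p$ gives type I or II, then each triple $(v[p],g[p],y[p])$ is monotone. In that case $v\le y$ would imply $v\le g\le y$, and so $uvgz\le ugyz$. This is impossible for distinct maximal words. Likewise $y\le v$ is impossible. We obtain type III with $(u_0,v_0,z_0)=(uv,v,gz)$ and $(u_1,v_1,z_1)=(ug,y,yz)$.

*Case 2: there is no fork.* A long accepting path reaches a state with a loop within $c$ letters. If it later departs from that loop, it meets no further state with a loop, and so it ends within $c$ letters. A word of $M$ is thus determined by its length, its first $c$ letters and its last $c$ letters. Hence $|M_n|$ is bounded.

Each $\tau\in M_n$ has an extension in $M_{n+1}$. Indeed, extend $\tau$ in $T$ and take a maximal word above the extension. Its prefix of length $n$ dominates $\tau$ and therefore equals $\tau$. It follows that $|M_n|$ has a constant value $r$ for all $n$ from some $n_0$ on.

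From length $n_0$ on, each word of $M$ has exactly one one-letter extension in $M$, and each longer word of $M$ is such an extension. This property is decidable for each candidate $n_0$, so a suitable $n_0$ can be found. For $n\ge n_0$, the set $M_n$ consists of the prefixes of $r$ infinite schedules $\theta_1,\dots,\theta_r$, which satisfy condition 1 of Definition 3. They are effectively ultimately periodic, because each further letter is determined by the current state of the automaton.

If every two of these schedules are comparable from some instant on, they can be ordered so that condition 2 holds. Otherwise, two of them have the form $u_0v_0^\omega$ and $u_1v_1^\omega$, with $|u_0|=|u_1|\ge n_0$ and with $v_0,v_1$ incomparable and of equal length. This gives type III with $z_k=v_k$. In this last case $T$ is not eventually nested, since any finite family satisfying condition 1 must contain every $\theta_j$.

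All the case distinctions are effective. ∎

## V. Synthesis for Eventually Nested Tap Models

In this section, $T$ is eventually nested. By Proposition 2, we may assume that its witnesses $\theta_1,\dots,\theta_r$ are ordered and have a common period $d$ from an instant $m\ge1$ on. It suffices to check Definition 2 for the prefixes of the witnesses.

### A. Information Structure

Suppose that a $T$-opaque behavior exists, and let $H$ be the largest one. Call a history *long* if its length is at least $m$. For long histories in $H$, write $\rho\equiv_j\rho'$ if they have the same observation and the same decisions at those instants $n\ge m$ that $\theta_j$ taps. Then $\equiv_{j+1}$ refines $\equiv_j$.

Let $K_{r+1}(\rho)$ be the tuple consisting of $E(\rho)$, the last decision of $\rho$, its first $m$ decisions, and $|\rho|\bmod d$. For $j=r,\dots,1$, define
$$K_j(\rho)=\{K_{j+1}(\rho'):\rho'\in H,\ \rho'\equiv_j\rho\}.$$
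The *information state* of $\rho$ is $I(\rho)=(K_1(\rho),\dots,K_{r+1}(\rho))$. For $T=0^*$, it is essentially the macro-state and micro-state pair of [1].

The component $K_{r+1}$ ranges over a set of size at most $2^{|X|}|\Gamma|^{m+1}d$, and each preceding component adds one exponential. Note also that $K_i$ is constant on each $\equiv_j$-class when $i\le j$.

**Lemma 1.** *Let $\rho,\rho',\pi\in H$ be long, with $I(\pi)=I(\rho)$ and $\rho'\equiv_j\rho$. Then some $\pi'\in H$ satisfies $\pi'\equiv_j\pi$ and $I(\pi')=I(\rho')$.*

*Proof.* Put $\pi_j=\pi$, so that $K_j(\pi_j)=K_j(\rho')$. Suppose that $j\le i\le r$ and $K_i(\pi_i)=K_i(\rho')$. This set contains $K_{i+1}(\rho')$, so there is $\pi_{i+1}\equiv_i\pi_i$ with $K_{i+1}(\pi_{i+1})=K_{i+1}(\rho')$.

Let $\pi'=\pi_{r+1}$. By refinement, $\pi'\equiv_i\pi_i$ for $j\le i\le r$. Hence $K_i(\pi')=K_i(\rho')$ for all $i\ge j$. For $i<j$, we have $K_i(\pi')=K_i(\pi)=K_i(\rho)=K_i(\rho')$. ∎

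### B. Synthesis of the Most Permissive Supervisor

**Theorem 2.** *If $T$ is eventually nested, then Problem 1 is decidable. When a solution exists, the largest $T$-opaque behavior is regular and can be computed. For fixed $T$, it has an automaton of size at most $(r+1)$-fold exponential in the size of the plant.*

*Proof.* We show that long histories with the same information state have the same continuations in $H$. Let
$$H'=H\cup\{\pi\xi:\ \pi,\rho\in H\text{ long},\ I(\pi)=I(\rho),\ \rho\xi\in H\},$$
where $\xi$ ranges over $(\Sigma_o\Gamma)^*$. Since $\pi$ and $\rho$ have the same estimate and the same last decision, so do $\pi\xi$ and $\rho\xi$. Therefore $H'$ inherits B1–B3 from $H$.

Take such a history $\pi\xi$ and a witness $\theta_j$. The history $\rho\xi$ has a cover $\rho'\xi'\in H$ under the corresponding prefix of $\theta_j$, where $|\rho'|=|\rho|$. Then $\rho'\equiv_j\rho$, and Lemma 1 supplies $\pi'$. We have $\pi'\xi'\in H'$ and
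$$E(\pi'\xi')=E(\rho'\xi')\not\subseteq X_S.$$
The histories $\pi\xi$ and $\pi'\xi'$ have the same observation. Their decisions agree at every instant tapped by $\theta_j$, for the following reasons.

- Before instant $m$, they carry the decisions of $\rho$ and $\rho'$, respectively.
- From instant $m$ to instant $|\pi|-1$, we have $\pi\equiv_j\pi'$.
- Afterwards, $\theta_j$ taps the same positions of $\xi$ in $\pi\xi$ as in $\rho\xi$, because $|\pi|\equiv|\rho|\pmod d$.

Thus $H'$ is $T$-opaque, and $H'=H$ by maximality.

The set of continuations of a long history therefore depends only on its information state. There are finitely many short histories. By the Myhill–Nerode theorem, $H$ is accepted by an automaton whose size has a computable bound of the stated order.

To solve the problem, enumerate all automata within this bound and test each of them by Proposition 1. If none passes, there is no solution. Otherwise, $H$ is the union of the languages that pass. ∎

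## VI. Undecidability for All Other Tap Models

In this section, $T$ is not eventually nested, and we fix a pattern given by Proposition 2. We first introduce *rule systems*, which are closure conditions on sets of words. We then show that a plant can impose any rule system on its supervisors, and that rule systems can simulate counter machines.

### A. Slots and Rule Systems

We single out certain instants, called *slots* and numbered $0,1,\dots$, together with maximal schedules $\tau(N,k)$.

For types I and II, slot $i$ is the instant $|u|+iL+p$. Every $N\ge1$ is *admissible*. For $0\le k<N$, put
$$\tau(N,k)=uv^kgy^{N-1-k}z,\qquad n_N=|u|+NL,\qquad \ell=|z|.$$

For type III, after exchanging the indices $0$ and $1$ if necessary, there are offsets $p<p'$ with $v_0[p]=v_1[p']=1$ and $v_0[p']=v_1[p]=0$. Slots $2i$ and $2i+1$ are the instants $|u_0|+iL+p$ and $|u_0|+iL+p'$. Every even $N\ge2$ is admissible. For $k\in\{0,1\}$, put
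$$\tau(N,k)=u_kv_k^{N/2}z_k,\qquad n_N=|u_0|+NL/2,\qquad \ell=|z_0|.$$

In each case, $\tau(N,k)\in M$ has length $n_N+\ell$, and exactly $N$ slots precede instant $n_N$. Among these slots, $\tau(N,k)$ taps the set
$$J(N,k)=\begin{cases}\{k\}&\text{for type I},\\ \{0,\dots,N-1\}\setminus\{k\}&\text{for type II},\\ \{i<N: i\equiv k \pmod 2\}&\text{for type III}.\end{cases}$$

**Definition 4.** A *rule* over a finite alphabet $A$ is a triple $(\mathrm{Src},\mathrm{Tgt},k)$. The *sources* $\mathrm{Src}$ and the *targets* $\mathrm{Tgt}$ are regular sets of words of admissible length, and the *pointer* $k$ is a function on $\mathrm{Src}$.

For type III, the pointer is a constant in $\{0,1\}$. For types I and II, $k(w)$ is a position of $w$, and the sources with this position marked form a regular language. The pointer must be *stable*: if two sources $w,w'$ of length $N$ agree on $J(N,k(w))$, then $k(w')=k(w)$. Constant pointers are always stable.

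A *rule system* is a finite set of rules. A *solution* is a nonempty prefix-closed set $U\subseteq A^*$ such that

1. every word of $U$ has a one-letter extension in $U$; and
2. for every rule and every $w\in U\cap\mathrm{Src}$, some $w'\in U\cap\mathrm{Tgt}$ of the same length agrees with $w$ on $J(|w|,k(w))$.

### B. From Rule Systems to Plants

A rule concerns one schedule for each source, whereas opacity must hold under all schedules of $T$. We bridge this gap with the parity of Example 1. Each decision carries an extra bit, and secrecy depends on the sum of the bits tapped by the designated schedule. Since that schedule is maximal, every other schedule misses one of these bits.

**Lemma 2.** *From a rule system, one can compute a plant with the following properties.*

*(a) Every $T$-opaque supervisor yields a solution, which is a decidable set if the supervisor is computable.*

*(b) Every solution yields a $T$-opaque supervisor, which is finite-state if the solution is regular.*

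*Proof.* **Construction.** Call an instant *open* if some schedule of $T$ taps it. All slots are open. The set of open instants is ultimately periodic, since $T\cap\{0,1\}^*1$ is regular. The events are:

- *choice events* $c_{a,b}$, with a letter $a\in A$ and a bit $b$, which are controllable and unobservable;
- $\nu$, which is uncontrollable and unobservable;
- $t$, $e$, $\bot$, and $o_{R,\beta}$ for each rule $R$ and bit $\beta$, which are uncontrollable and observable.

A string $\alpha_0\sigma_1\alpha_1\cdots\sigma_n\alpha_n$ is *proper* if it meets two conditions. First, $\alpha_i$ is a choice event when $i$ is open, and $\alpha_i=\nu$ otherwise. Second, $\sigma_1\cdots\sigma_n$ is a prefix of $t^{n_N-1}e\,t^{\ell-1}$ for some admissible $N$. In particular, every observation in $t^*$ is allowed.

The string is *complete* if its observation equals $t^{n_N-1}e\,t^{\ell-1}$. Its *word* is the sequence of letters chosen at the slots before $e$, or at all its slots if $e$ has not occurred. A complete string spans $n_N+\ell$ instants, and its word has length $N$.

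The plant generates the prefixes of the following strings:

1. all proper strings;
2. $s\,c'\bot$, where $s$ is proper and ends with a choice event, and $c'$ is a different choice event;
3. $s\,o_{R,\beta}$, where $s$ is complete and its word $w$ is a source or a target of $R$.

The proper strings are non-secret. A string of the third form is non-secret if

- $w$ is a target of $R$; or
- $w$ is a source of $R$, and the sum modulo $2$ of the bits at the instants tapped by $\tau(|w|,k(w))$ differs from $\beta$.

All remaining generated strings are secret.

A finite automaton can guess and verify the pointer, follow the corresponding schedule, and add up the bits. Hence the generated strings and the secret strings form effectively regular languages. A product of deterministic automata for them gives $G$ and $X_S$.

**Proof of (a).** Let $H$ be a $T$-opaque behavior. The event $\bot$ is never feasible after a history of $H$, since a history containing $\bot$ has no cover.

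We claim that each history of $H$ without an $o$-event enables exactly one choice event at every open instant. We use induction on the length. By the hypothesis for shorter histories, the plant is in a uniquely determined secret state just before the last decision. Suppose that the last instant is open. If two choice events are enabled, then $\bot$ is feasible, which is excluded. If none is enabled, take a schedule that taps this instant. Any cover has the same last decision, so its estimate is again a single secret state. This contradiction proves the claim.

Each such history therefore determines a proper string, and hence a word. Let $U$ consist of $\epsilon$ and the words of the histories of $H$ with observation in $t^*$. The event $t$ is always feasible after these histories. So $U$ is prefix-closed, and each of its words has a one-letter extension. Membership in $U$ can be decided by running the supervisor to the appropriate depth, if the supervisor is computable.

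Let $w\in U$ be a source of a rule $R$, let $N=|w|$, and put $\tau=\tau(N,k(w))$. By B2 and B3, some $\rho\in H$ determines a complete string with word $w$. Let $\beta$ be the sum of its bits at the instants tapped by $\tau$. By B3, $H$ contains a history $\rho\,o_{R,\beta}\,\gamma$.

Take a cover of this history under a one-letter extension of $\tau$ in $T$, and let $w'$ be its word. Then $w'\in U$ has length $N$ and agrees with $w$ on $J(N,k(w))$. Suppose that $w'$ is not a target of $R$. Then it is a source, and stability gives $k(w')=k(w)$. The cover has the same bits as $\rho$ at the instants tapped by $\tau$, so their sum is $\beta$. Its estimate is therefore a single secret state, a contradiction. Thus $w'$ is a target, and $U$ is a solution.

**Proof of (b).** Given a solution $U$, fix a letter $a_0\in A$. We define a supervisor each of whose decisions enables at most one controllable event.

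- At a slot before $e$, when the word so far is $w$, it offers each $c_{a,b}$ with $wa\in U$ and $b\in\{0,1\}$.
- At any other open instant before an $o$-event, it offers $c_{a_0,0}$ and $c_{a_0,1}$.
- At all remaining instants, it enables no controllable event.

This supervisor is finite-state if $U$ is regular. A history without an $o$-event covers itself, because proper strings are non-secret.

It remains to consider a history that ends in a secret state after $o_{R,\beta}$. Its word $w$ is a source of $R$, and its bits at the instants tapped by $\tau=\tau(|w|,k(w))$ sum to $\beta$. The decision after $o_{R,\beta}$ is fixed, so only the first $|\tau|$ letters of the intruder's schedule matter. Call this prefix $\tau'\in T$.

If $\tau'=\tau$, replace $w$ by the target $w'\in U$ supplied by the rule, and keep all bits. No tapped decision changes, and the final state is non-secret.

If $\tau'\ne\tau$, then by maximality $\tau$ taps an instant that $\tau'$ misses. Flip the bit at that instant. Again no tapped decision changes, and the final state is non-secret because the sum now differs from $\beta$.

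In both cases, the new history belongs to the behavior and is a cover. ∎

### C. From Counter Machines to Rule Systems

We use deterministic two-counter machines [18] with state set $Q$. A configuration is $\kappa=(q,i,j)$, and the *run* starts at $\kappa_0=(q_0,0,0)$. A step depends on $q$ and on which counters are zero. It changes at most one counter, by $\pm1$, and keeps both counters non-negative. The configurations without a successor are those in the two stopping states $q_{\rm acc}$ and $q_{\rm rej}$.

We write $\kappa'=(q',i',j')$ for the successor of $\kappa$. The *kind* of $\kappa$ consists of $q$, the residues of $i$ and $j$ modulo $6$, and the two zero tests. For a non-stopping configuration, the kind determines $q'$, $i'-i$ and $j'-j$.

**Lemma 3.** *For each type, one can compute from a machine a rule system and, for each configuration $\kappa$, a finite set of words, such that the following holds. Call $\kappa$ present in $U$ if $U$ meets that set.*

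*(a) In every solution, $\kappa_0$ is present, the successor of a present non-stopping configuration is present, and no accepting configuration is present.*

*(b) If the run does not accept, there is a solution. If the run rejects, there is a regular solution.*

*Proof.* **Type I: one position is preserved.** Let $A=Q\cup\{\square,\mu_0,\mu_1\}$. Reading the indices of $\mu$ modulo $2$, encode a configuration as
$$\langle q,i,j\rangle=\square^{\,i}\,\mu_i\,\mu_{i+1}\,\square^{\,j}\,q.$$
No code is a proper prefix of another. Say that $\kappa$ is present if $\langle\kappa\rangle\in U$. The idea is that the position of the tap transmits $i$, while the length of the word transmits $i+j$. The rules are as follows.

- *Start:* $(A^4,\ \langle\kappa_0\rangle A,\ 3)$.
- *Stop:* the sources are the codes of accepting configurations, there are no targets, and $k=0$.
- *Step,* one for each non-stopping kind: the sources are the words $\langle\kappa\rangle a$, with $\kappa$ of that kind and $a\in A$. The targets are the words $\langle\kappa'\rangle\xi$ of length $i+j+4$, with $\kappa=(q,i,j)$ of that kind. The pointer is $k(\kappa)=\max(i,i')$.

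Consider a Step rule. Both $\langle\kappa\rangle$ and $\langle\kappa'\rangle$ carry the letter $\mu=\mu_{k(\kappa)}$ at position $k(\kappa)$, and nowhere else. This letter depends only on the kind. With $N=i+j+4$, we have $k(\kappa)\le N-3$. In any source or target of length $N$, the positions $0,\dots,N-3$ belong to the code.

Now suppose that a source or target of length $N$, built from a configuration $\tilde\kappa$ of the same kind, carries $\mu$ at position $k(\kappa)$. Then $k(\tilde\kappa)=k(\kappa)$, so $\tilde\kappa$ and $\kappa$ have the same first counter. Comparing lengths gives $\tilde\kappa=\kappa$. This proves stability. It also shows that the targets matching $\langle\kappa\rangle a$ are exactly the words of length $N$ that begin with $\langle\kappa'\rangle$.

Every solution contains a word of length $4$, so Start makes $\kappa_0$ present. If a non-stopping $\kappa$ is present, then $\langle\kappa\rangle a\in U$ for some $a$, and Step makes $\kappa'$ present. Stop excludes accepting configurations. This proves (a).

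For (b), let $U_{\rm I}$ be the set of prefixes of the words in $\langle\kappa\rangle A^*$, with $\kappa$ in the run. The only codes in $U_{\rm I}$ are those of the run, so all the rules hold. The set is regular if the run is finite.

**Type II: all positions but one are preserved.** Let $A=(Q\times\mathbb Z_3^2)\cup\{0,1\}^2$, and call the letters of the first sort *headers*. Let $[h,i,j]$ be the infinite word consisting of the header $h$ followed by the two tracks $1^i0^\omega$ and $1^j0^\omega$. Put
$$h(\kappa)=(q,\ i\bmod3,\ j\bmod3),\qquad[\kappa]=[h(\kappa),i,j].$$

A *shape* is a nonempty prefix of some $[h,i,j]$. Its *counts* are the numbers of ones on its two tracks. It is *settled* if its counts agree modulo $3$ with its header. It is *terminated* if it ends with $(0,0)$, in which case it is a prefix of only one word $[h,i,j]$. Say that $\kappa$ is present if the shortest terminated prefix of $[\kappa]$ lies in $U$. The rules are as follows.

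- *Start:* $(A,\{h(\kappa_0)\},0)$ and $(h(\kappa_0)A,\{h(\kappa_0)(0,0)\},1)$.
- *Stop:* the sources are the nonempty words that are not shapes or whose header contains $q_{\rm acc}$. There are no targets, and $k=0$.
- *Header,* one for each non-stopping kind: the sources are the terminated prefixes of $[\kappa]$, with $\kappa$ of that kind. The targets are $h(\kappa')A^*$, and $k=0$. Here $h(\kappa')$ depends only on the kind.
- *Counter,* one for each kind whose step changes a counter: the sources are the terminated prefixes of $[h(\kappa'),i,j]$, with $\kappa=(q,i,j)$ of that kind. The targets are the settled shapes. The pointer is the unique position at which $[h(\kappa'),i,j]$ and $[\kappa']$ differ.

The last pointer lies within the source because the source is terminated. If two equally long sources of a Counter rule differ in at most one position, their counts differ by at most one and are congruent modulo $3$. The two sources are then equal, which proves stability.

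In a solution, Start makes $\kappa_0$ present, and Stop excludes accepting configurations. Let a non-stopping $\kappa$ be present. By Stop and the extension property, all prefixes of $[\kappa]$ lie in $U$. Apply Header to the prefix of length $\max(i,j)+3$. We obtain the prefix of $[h(\kappa'),i,j]$ of the same length.

If no counter changes, $\kappa'$ is now present. Otherwise, Counter gives a settled shape of the same length, with header $h(\kappa')$ and with counts within one of $(i,j)$. These counts must be $(i',j')$, so again $\kappa'$ is present. This proves (a).

For (b), take all prefixes of the words $[\kappa]$ with $\kappa$ in the run, and of the intermediate words $[h(\kappa'),i,j]$ for the steps of the run. Start and Stop hold. A Header source in this set is terminated and settled. It therefore comes from some $[\kappa]$ of the run, and the next intermediate word supplies a target.

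A Counter source in this set is terminated and not settled, so it comes from the intermediate word of some step $\kappa\to\kappa'$ of the run. Its header and counts determine $\kappa'$, and hence the pointer. The equally long prefix of $[\kappa']$ is a matching target. The set is regular if the run is finite.

**Type III: the even or the odd positions are preserved.** Use the alphabet and the codes of type I. For words $C,D$ of equal length, let $C\otimes D$ be their interleaving, with $C$ on the even positions. Pointer $0$ preserves $C$, and pointer $1$ preserves $D$. Say that $\kappa$ is present if $\langle\kappa\rangle\otimes D\in U$ for some $D$. The rules are as follows.

- *Start:* the sources are $A^6$, the targets are the words $\langle\kappa_0\rangle\otimes D$, and $k=1$.
- *Stop:* the sources are the words $\langle\kappa\rangle\otimes D$ with $\kappa$ accepting, there are no targets, and $k=0$.
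- *Copy:* the sources are all words of admissible length, the targets are the nonempty words $C\otimes C$, and $k=0$.
- *Step:* the sources are the words $C\otimes(\langle\kappa\rangle a)$ with $\kappa$ non-stopping, the targets are the words $(\langle\kappa'\rangle\xi)\otimes(\langle\kappa\rangle a)$, and $k=1$.

The targets of Step form a regular set, because the marks and the state letter move by at most one position from $\langle\kappa\rangle$ to $\langle\kappa'\rangle$.

Start and Stop act as before. If a non-stopping $\kappa$ is present, extend the witnessing word by two letters and apply Copy. This gives $(\langle\kappa\rangle a)\otimes(\langle\kappa\rangle a)\in U$ for some $a$, and Step then makes $\kappa'$ present. This proves (a).

For (b), take the prefixes of all $C\otimes D$ with $C,D\in U_{\rm I}$ of equal length. Stop has no source in this set. Each other rule is satisfied by keeping one component and replacing the other by a word of $U_{\rm I}$. The set is regular if $U_{\rm I}$ is. ∎

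### D. Consequences for Synthesis

**Theorem 3.** *Let $T$ be any fixed tap model that is not eventually nested. Then:*

1. *Problem 1 is $\Pi^0_1$-complete;*
2. *it is undecidable whether a plant has a finite-state $T$-opaque supervisor;*
3. *some plant has a $T$-opaque supervisor but no computable one.*

*Proof.* Compose Lemmas 3 and 2. The resulting plant has a $T$-opaque supervisor if and only if the machine does not accept. This gives $\Pi^0_1$-hardness.

For membership, note that a cover has the same length as the history that it covers. By König's lemma, a $T$-opaque behavior exists if and only if, for each $n\ge1$, some set of histories of length at most $n$ satisfies B1, B2, the covering condition, and B3 for lengths below $n$. This is decidable for each $n$, which proves statement 1.

If the machine rejects, the plant has a finite-state solution. If it accepts, the plant has no solution. Accepting and rejecting machines are recursively inseparable, which proves statement 2.

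For statement 3, take disjoint recursively enumerable sets $W_0,W_1$ that are recursively inseparable. Fix an effective enumeration of the infinite set $W_0$ without repetitions. Consider a program with a checkpoint at which it stores only a number $n$. From the checkpoint, it enumerates both sets until $n$ appears. If $n\in W_1$, it accepts. If $n\in W_0$, it replaces $n$ by the next element in the enumeration of $W_0$ and returns to the checkpoint. The program begins by loading the first element of $W_0$.

By Minsky's simulation [18], a two-counter machine implements this program, with checkpoint configurations $\chi_n=(q_{\rm chk},2^n,0)$. Its run never accepts, so the associated plant has a $T$-opaque supervisor. The run visits $\chi_n$ for every $n\in W_0$, while the computation from $\chi_n$ accepts for every $n\in W_1$. By Lemma 3(a), in any solution the set $\{n:\chi_n\text{ is present}\}$ contains $W_0$ and avoids $W_1$. By Lemma 2(a), a computable supervisor would make this set decidable, a contradiction. ∎

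Theorems 2 and 3 together prove Theorem 1.

## VII. Conclusion

We studied non-deterministic opacity-enforcing supervisors whose decisions may be read at undisclosed instants. For regular tap models, and a supervisor and intruder that observe the same plant events, synthesis is decidable exactly when the schedules are eventually nested. The two extremes discussed in [1] are the only decidable time-invariant cases. Between them, non-determinism is still more powerful than deterministic control, and a proposed finite-state supervisor can still be verified, but no algorithm can decide whether a solution exists. We have not determined the exact complexity of the decidable cases, and we do not claim that the size bound of Theorem 2 is optimal.

## References

[1] Y. Xie, X. Yin, and S. Li, "Opacity enforcing supervisory control using nondeterministic supervisors," *IEEE Trans. Autom. Control*, 67(12), 2022. arXiv:2010.10149.

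[2] J. W. Bryans, M. Koutny, L. Mazaré, and P. Y. A. Ryan, "Opacity generalised to transition systems," *Int. J. Inf. Secur.*, 7(6), 2008.

[3] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[4] J. Dubreil, P. Darondeau, and H. Marchand, "Supervisory control for opacity," *IEEE Trans. Autom. Control*, 55(5), 2010.

[5] A. Saboori and C. N. Hadjicostis, "Opacity-enforcing supervisory strategies via state estimator constructions," *IEEE Trans. Autom. Control*, 57(5), 2012.

[6] X. Yin and S. Lafortune, "A uniform approach for synthesizing property-enforcing supervisors for partially-observed discrete-event systems," *IEEE Trans. Autom. Control*, 61(8), 2016.

[7] B. Cui, Z. Ma, A. Giua, and X. Yin, "Opacity enforcing supervisory control with a priori unknown supervisors," arXiv:2604.04070, 2026.

[8] X. Li and C. N. Hadjicostis, "Synthesis of state-attack strategies for anonymity and opacity violation in discrete event systems," arXiv:2510.22657, 2025.

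[9] É. André, S. Dépernet, and E. Lefaucheux, "The bright side of timed opacity," arXiv:2408.12240, 2024.

[10] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, 63(10), 1984.

[11] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[12] E. Badouel, M. Bednarczyk, A. Borzyszkowski, B. Caillaud, and P. Darondeau, "Concurrent secrets," *Discrete Event Dyn. Syst.*, 17(4), 2007.

[13] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

[14] B. Finkbeiner and S. Schewe, "Uniform distributed synthesis," in *Proc. LICS*, 2005.

[15] R. van der Meyden, "Common knowledge and update in finite environments," *Inf. Comput.*, 140(2), 1998.

[16] R. Bozianu, C. Dima, and C. Enea, "Model checking an epistemic μ-calculus with synchronous and perfect recall semantics," in *Proc. TARK*, 2013. arXiv:1310.6434.

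[17] G. Păun and A. Salomaa, "Thin and slender languages," *Discrete Appl. Math.*, 61(3), 1995.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
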